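# WHEN CLAIM-SPECIFIC COVERAGE IS CHEAPER THAN SPANNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A component ranking is protected against canceling linear side paths once the probed activations span the reported contrast. Anonymous (2027) proposes this as a weaker requirement than spanning the residual stream, and leaves its cost open. We bound that cost at width $d$, when probes are selected from $N\ge 4d$ prompt pairs and the contrast's own prompts are held out. Exact coverage saves nothing: after the first block of a GPT-2-type transformer, it takes exactly $d$ probes for almost all weights. For approximate coverage we study the worst case over networks of the budget that suffices for half the contrasts, each with its own probes. Put $\kappa=\log(N/d)$. At tolerance $\epsilon\le d^{-\Omega(1)}$ this budget is $\Theta(1+d\min\{1,\log(1/\epsilon)/\kappa\})$. At fixed tolerance $\epsilon\le1/2$ it is $o(d)$ if and only if $N/d\to\infty$. For pools of polynomial size it then lies, up to constants, between $d\log(2\kappa)/\kappa$ and $d\log^2(2\kappa)/\sqrt\kappa$, a gap we do not close. The lower bounds come with actual ranking reversals. The fixed-tolerance upper bound rests on a geometric theorem: among any $\omega(d)$ unit vectors in $\mathbb R^d$, one lies within $o(1)$ of the span of $o(d)$ others.

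## 1 INTRODUCTION

Activation interventions can agree on two decompositions of a network that rank its components differently. Anonymous (2027) constructs such pairs and shows that the construction fails when the reported contrast lies in the span of the probed activations. A contrast is a single direction, so covering it looks far cheaper than covering all $d$ directions. Yet in that paper's GPT-2 Small experiment, 400 greedily selected probes leave 23 of 24 rankings reversible. Its only lower bound on the cost is the dimension of the reported contrasts, which is one for a single contrast, and it leaves the dependence on width open.

Our question is: *with the best possible selection of probes, how much cheaper is covering one held-out contrast than spanning the stream?* The answer depends on the tolerance and on the logarithm of the ratio of pool size to width.

**Contributions.**

1. **Exact coverage costs the full width** (Prop. 1). For almost all weights of a GPT-2-type transformer, at any site after the first block, the lower bound rises from $1$ to $d$ and is attained.
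2. **Approximate coverage can cost nearly the full width** (Thm. 1). For pools of polynomial size we construct a one-layer network in which every ranking can be reversed at unit operator norm, whichever $c\,d\log(2\kappa)/\kappa$ other prompts are probed. The rankings have constant relative margin.
3. **A large pool helps in every network** (Thms. 2 and 3). If $d$ and $N/d$ tend to infinity, all but a vanishing fraction of contrasts can each be covered to any fixed tolerance by $o(d)$ probes. Nothing is assumed about the activations.
4. **The bounds match at inverse-polynomial tolerance** (Cor. 1). At fixed tolerance they locate the pool size at which the worst-case cost becomes sublinear.

## 2 SETUP

We use the setting of Anonymous (2027). Two components write $a(x)$ and $b(x)$ at a site whose incoming stream is $\phi(x)\in\mathbb R^d$, and $\Psi$ is a scalar readout of the outgoing stream. The network $f_W$ writes $a+W\phi$ and $b-W\phi$ instead, so its natural behavior is unchanged. If $W$ vanishes on the span $S$ of the probe features, then zero ablations and interchanges on the probes are unchanged too. Call such a $W$ *invisible*.

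**Notation.** A *contrast* is a prompt pair $(x,x')$ with $u:=\phi(x')-\phi(x)$. Write $u_\perp$ for the part of $u$ orthogonal to $S$. Let $\tilde s_a,\tilde s_b$ be the states obtained in the original network by interchanging $a$ or $b$ from $x'$ into $x$. The ranking under $f_W$ is the sign of
$$\Delta(W)=\Psi(\tilde s_a+Wu)-\Psi(\tilde s_b-Wu).$$
With $G:=\nabla\Psi(\tilde s_a)+\nabla\Psi(\tilde s_b)$, the exposure ratio is $R=\|G\|\|u_\perp\|/|\Delta(0)|$.

A *pool* consists of $N\ge4d$ contrasts on $2N$ distinct prompts, and $\kappa:=\log(N/d)>1$. Logarithms are natural unless marked otherwise.

**Definition 1** (Price of coverage). The *price* $P_\epsilon$ of a contrast is the least number of pool prompts, other than its endpoints, whose span gives $\|u_\perp\|\le\epsilon\|u\|$. It is infinite if no such set exists. The *worst-case price* $\mathsf P(d,N,\epsilon)$ is the least $P$ such that, for every feature map $\phi$, at least half the contrasts have $P_\epsilon\le P$.

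The price counts prompts on which interventions are run. Selection may use the clean activations of the whole pool, including the endpoints. The exact price $P_0$ is the quantity $P^\star$ of Anonymous (2027, App. A.1) for one held-out contrast.

**Which tolerance matters.** We have $R<1$ exactly when $\|u_\perp\|/\|u\|$ is below the *relative margin* $|\Delta(0)|/(\|G\|\|u\|)$. If $\Psi$ is $\Lambda$-Lipschitz, every invisible $W$ with $\|W\|_{\rm op}\le1$ satisfies $|\Delta(W)-\Delta(0)|\le2\Lambda\|u_\perp\|$. Coverage to a tolerance below $|\Delta(0)|/(2\Lambda\|u\|)$ then excludes every reversal in this class.

## 3 TARGETED PROBES CAN COST NEARLY THE FULL WIDTH

Call a transformer *GPT-2-type* if it has a finite vocabulary and context, learned absolute positions, and sequential attention and MLP sublayers with biases, each preceded by LayerNorm with a positive stabilizer. We also require $d\ge3$, MLP width at least $d$, and a real-analytic, non-polynomial activation such as GELU.

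**Proposition 1** (Exact coverage is global spanning). *Let $\phi$ be the final-token stream entering any block after the first in a GPT-2-type transformer. For Lebesgue-almost all weights, any $d$ distinct prompts have linearly independent features, and every contrast in every pool has $P_0=d$.*

At these weights, a family of natural prompts that omits both endpoints covers the contrast exactly only if it covers everything. This says nothing about the size of $u_\perp$. The next theorem keeps $u_\perp$ large enough to reverse the ranking.

**Theorem 1** (Lower bound, with reversal). *Let $d\ge100$, $N\ge4d$ and $0<\epsilon\le1/2$. There are an absolute constant $c>0$, and constants $c_k>0$ depending only on the integer $k$, for which the following holds. Suppose the integer $P\ge0$ satisfies one of*

*(i) $\epsilon\le2^{-20}$ and $P\le c\,d\min\{1,\log(1/\epsilon)/\kappa\}$;*

*(ii) $N\le d^k$ and $P\le c_k\,d\min\{1,\log(\kappa/\epsilon)/\kappa\}$.*

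*Then there are a one-layer, two-head attention network without normalization and a pool of $N$ contrasts such that:*

1. *every contrast has relative margin $\epsilon$ and price $P_\epsilon>P$;*
2. *for every contrast and every set of at most $P$ pool prompts other than its endpoints, some invisible $W$ with $\|W\|_{\rm op}=1$ reverses the ranking.*

**Where the extra logarithm comes from.** Part (i) is a random-coding bound. Part (ii) gains a factor $\log\kappa$ at fixed tolerance by giving each feature two main blocks. An algebraic block makes all pairwise correlations in that block $O(d^{-1/2})$. Reconstructing one feature from $P$ others then needs a coefficient vector of norm at least of order $\sqrt{d/P}$. A random block turns those large coefficients into a large error. Canceling the error takes about $d\log(d/P)$ nats of choice, and selecting $P$ probes supplies about $P\kappa$. Appendix B gives the proof.

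## 4 A LARGE POOL BUYS APPROXIMATE COVERAGE OF MOST CONTRASTS

**Theorem 2** (Upper bound for every network). *There is an absolute constant $C$ such that, for every feature map, every pool and every $0<\epsilon\le1/2$, all but at most $\sqrt{Nd}$ contrasts satisfy*
$$P_\epsilon\le C\left(1+d\min\left\{1,\ \frac{\log(d/\epsilon)}{\kappa},\ \frac{\log^2(\kappa/\epsilon)}{\sqrt\kappa}\right\}\right).\tag{1}$$

The first entry of the minimum comes from linear dependence. The second comes from a classical pigeonhole argument, and it is of order at least one for every pool of polynomial size. The third has no $\log d$, and it is our main technical result. It follows from a statement about arbitrary vectors.

**Theorem 3** (Linearly many vectors force a sparse approximation). *Let $0<\epsilon\le1/2$, let $n$ be an integer with $\sqrt{2000d}\le n\le d$, and put $L:=\log\big(1+784d/(\epsilon^2n)\big)$. Among any*
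$$M\ \ge\ 16\,d\,\exp\big(12000\,(dL/n)^2\big)$$
*unit vectors in $\mathbb R^d$, one lies within distance $\epsilon$ of the span of at most $8nL$ others.*

In particular, fix $\delta,\epsilon>0$ and let $d$ be large. Among $C(\delta,\epsilon)\,d$ unit vectors, one is within $\epsilon$ of the span of $\delta d$ others. The pigeonhole argument needs $d^{\Theta(1/\delta)}$ vectors for the same conclusion.

**How the proof works.** Averaging $n\ll d$ sampled vectors can reproduce a target in expectation, but the noise is larger than the target. If the noise were Gaussian, we could couple two averages to have opposite noise. We therefore reweight the vectors so that their second-moment matrix changes little under any further reweighting of small relative entropy (Lemma 1). A noisy sum of $n$ samples reveals only about $dL/n$ nats about each sample, so conditioning on the sum is such a reweighting. This makes the sum close to Gaussian (Lemma 2). Two coupled sums then halve the residual (Lemma 3), and we iterate.

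**Corollary 1** (The worst-case price). *Let $d\to\infty$ with $N\ge4d$.*

1. *If $0<\epsilon\le d^{-\alpha}$ for a fixed $\alpha>0$, then*
$$\mathsf P(d,N,\epsilon)=\Theta_\alpha\big(1+d\min\{1,\log(1/\epsilon)/\kappa\}\big).$$
2. *For fixed $\epsilon\in(0,1/2]$, $\mathsf P(d,N,\epsilon)=o(d)$ if and only if $N/d\to\infty$.*
3. *For fixed $\epsilon\in(0,1/2]$ and $N\le d^k$ with $k$ fixed,*
$$\Omega\!\left(\frac{d\log2\kappa}{\kappa}\right)\le\mathsf P(d,N,\epsilon)\le O\!\left(\frac{d\log^22\kappa}{\sqrt\kappa}\right).$$

**Remark 1** (The saving is specific to the claim). Each contrast in Theorem 2 gets its own probes. This is necessary. If the contrasts run evenly through an orthonormal basis, any one subspace of dimension $P$ leaves a mean squared uncovered fraction of $1-P/d$.

**What the GPT-2 experiment tests.** The selection experiment of Anonymous (2027) has 1,076 candidates at $d=768$. For pools comparable to the width, Theorem 1 rules out any general $o(d)$ guarantee, since deleting candidates only raises the price. Theorem 2 shows that a linear cost for most contrasts cannot persist, at fixed tolerance, as the ratio of pool size to width grows.

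## 5 RELATED WORK

**Identification from interventions.** The witness, the exposure ratio and the coverage question come from Anonymous (2027). Kadu et al. (2026) characterize the hypotheses that a patching protocol cannot distinguish. Erramilli (2026) designs measurements for recovering component effects. We study the cost of covering one contrast from a given pool.

**Generic transformers.** Nikolaou et al. (2026) prove that distinct prompts have distinct hidden states for almost all weights. Madden et al. (2024) combine injectivity of attention with generic rank to bound memorization capacity. Proposition 1 is a short application of those techniques.

**Sparse dependence.** The pigeonhole term in (1) is the sphere-packing argument for superimposed codes (Ericson & Györfi, 1988; Füredi & Ruszinkó, 1999). Related volume arguments (Linial & Novik, 2006) give sparse combinations that are small compared with their whole coefficient vector. Coverage needs a combination that is small compared with a single coefficient. Maurey's sampling argument (Pisier, 1981) uses a number of terms proportional to the squared $\ell_1$ norm of a representation, which is $\Omega(d)$ in the example of Theorem 1(ii). We know of no earlier bound of the form $C(\delta,\epsilon)d$ for the problem of Theorem 3.

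**Random dictionaries.** The scale $d\log(1/\epsilon)/\kappa$ is familiar from rate–distortion theory for sparse representations (Akçakaya & Tarokh, 2008), and greedy encoding attains it for suitable Gaussian dictionaries (Venkataramanan et al., 2014). Theorem 1(i) follows that tradition. Theorem 1(ii) shows that this scale understates the worst case at fixed tolerance.

**Tools.** Lemma 2 is a square-root form of the Stein-kernel transport inequality of Ledoux et al. (2015). Bounds of this kind also arise from coupling diffusions (Fathi & Mikulincer, 2022), and we claim no novelty for it. Lemma 1 draws on the use of covariance determinants of tilted measures by Klartag & Milman (2012), and on the penalized entropy minimization of Gowers et al. (2025).

## 6 LIMITATIONS

**Exponent:** at fixed tolerance, the power of $\kappa$ in the saving lies between $1/2$ and $1$, and we do not determine it. **Constants:** Theorem 3 gives no useful budget at $d=768$ and no efficient selection algorithm. We report no experiments. **Prevalence:** Theorem 1 stores constructed features in an embedding table, and does not show that trained models are equally hard. Proposition 1 concerns exact arithmetic and certifies no particular checkpoint. **Evidence:** probes are pool prompts, and the alternatives are linear side paths. Probing the two endpoints covers a contrast at cost two, but the contrast is then no longer held out.

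## 7 CONCLUSION

Claim-specific coverage is cheaper than spanning in a limited sense. Exact coverage of a held-out contrast generically needs the full width in GPT-2-type models (Prop. 1). Approximate coverage of most contrasts needs a vanishing fraction of the width in every network, once the pool is large enough (Thm. 2). For pools of polynomial size, no selection rule can guarantee more than a logarithmic saving (Thm. 1).

## A FULL PROOFS

### A.1 Sparse approximation among arbitrary vectors

Let $v_1,\dots,v_M\in\mathbb R^d$ be unit vectors, and let $\rho,\beta>0$. For a probability vector $\nu$ on $\{1,\dots,M\}$, write $H(\nu)$ for its entropy, and put
$$\Sigma_\nu:=\sum_j\nu_jv_jv_j^\top,\qquad A_\nu:=\Sigma_\nu+\rho I,\qquad L:=\log\Big(1+\frac1{\rho d}\Big).$$
Since $\operatorname{tr}\Sigma_\nu=1$, the arithmetic–geometric mean inequality gives $0\le\log\det(A_\nu/\rho)\le dL$.

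**Lemma 1** (A stable weighting). *There is a positive probability vector $\mu$ with $\max_j\mu_j\le M^{-1}e^{d(1+L)/\beta}$ such that, with $A:=A_\mu$, every probability vector $\nu$ satisfies*
$$\big\|(A^{-1/2}A_\nu A^{-1/2})^{1/2}-I\big\|_F^2\le\beta\,\mathrm{KL}(\nu\|\mu).\tag{2}$$

*Proof.* Let $\mu$ minimize $\log\det A_\nu-\beta H(\nu)$ over the simplex. The first term is smooth and entropy has infinite inward slope at the boundary, so $\mu$ is positive. Put $\ell_j:=v_j^\top A^{-1}v_j$. Stationarity says that $\ell_j+\beta\log\mu_j$ is independent of $j$. Hence
$$\operatorname{tr}(A^{-1}A_\nu)-d=\sum_j(\nu_j-\mu_j)\ell_j=-\beta\sum_j\nu_j\log\mu_j-\beta H(\mu).$$
Minimality gives $-\log\det(A^{-1}A_\nu)\le\beta H(\mu)-\beta H(\nu)$. Adding the two relations,
$$\operatorname{tr}(A^{-1}A_\nu)-d-\log\det(A^{-1}A_\nu)\le\beta\,\mathrm{KL}(\nu\|\mu).$$
Apply $(\sqrt t-1)^2\le t-1-\log t$ to each eigenvalue to obtain (2).

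Comparison with the uniform vector gives $H(\mu)\ge\log M-dL/\beta$. Also $\sum_j\mu_j\ell_j=\operatorname{tr}(A^{-1}\Sigma_\mu)\le d$. Averaging the stationarity relation under $\mu$ gives
$$\beta\log\mu_j\le\ell_j+\beta\log\mu_j\le d-\beta H(\mu),$$
which proves the bound on $\mu_j$. □

Let $\mathcal W_2$ denote the quadratic Wasserstein distance, and let $\Gamma\sim\mathcal N(0,I_d)$.

**Lemma 2** (From a Stein identity to a coupling). *Let $X$ be a random vector and $\tau$ a random positive semidefinite matrix, both square-integrable. Suppose that*
$$\mathbb E\langle X,F(X)\rangle=\mathbb E\operatorname{tr}(\tau\nabla F(X))$$
*for every compactly supported $C^1$ vector field $F$. Then $\mathcal W_2^2(X,\Gamma)\le\mathbb E\|\tau^{1/2}-I\|_F^2$.*

*Proof.* Adding an independent $\mathcal N(0,\eta I)$ vector to $X$ preserves the hypothesis, with $\tau+\eta I$ in place of $\tau$. Both sides of the conclusion converge as $\eta\to0$, so we may assume that $X$ has a smooth positive density.

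Between two smooth positive probability densities on $\mathbb R^d$ there is a transport map that is the gradient of a convex function and a $C^1$ diffeomorphism (Brenier, 1991; Cordero-Erausquin & Figalli, 2019). Let $T$ be this map from $X$ to $\Gamma$. Put $Q:=\nabla T(X)\succ0$ and $\omega:=\mathbb E\langle X,T(X)\rangle$.

Take $F(y)=\chi(y/r)T(y)$, where $0\le\chi\le1$ is a smooth cutoff equal to one near zero, and let $r\to\infty$. The term containing $\nabla\chi$ is $O(r^{-1}\mathbb E[\|\tau\|\|T(X)\|])$, so it vanishes. Fatou's lemma gives $\mathbb E\operatorname{tr}(\tau Q)\le\omega$. The same argument for $\Gamma$, $I$ and $T^{-1}$ gives $\mathbb E\operatorname{tr}Q^{-1}\le\omega$. Cutting off the identity field gives $\mathbb E\|X\|^2=\mathbb E\operatorname{tr}\tau$.

Expanding $\|\tau^{1/2}Q^{1/2}-Q^{-1/2}\|_F^2\ge0$ shows that $\operatorname{tr}(\tau Q)+\operatorname{tr}Q^{-1}\ge2\operatorname{tr}\tau^{1/2}$. Thus $\omega\ge\mathbb E\operatorname{tr}\tau^{1/2}$, and
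$$\mathbb E\|X-T(X)\|^2=\mathbb E\operatorname{tr}\tau+d-2\omega\le\mathbb E\|\tau^{1/2}-I\|_F^2.\qquad\square$$

**Parameters.** Now assume the hypotheses of Theorem 3, and set
$$\rho:=\frac{\epsilon^2n}{784\,d^2},\qquad\beta:=\frac{n^2}{6000\,dL}.$$
The two definitions of $L$ agree, and $L>1$. Take $\mu$ and $A$ from Lemma 1. The hypothesis on $M$ gives $\mu_j\le1/(16d)$ for all $j$.

Define $\|w\|_*^2:=w^\top A^{-1}w$. Since $\sum_j\mu_j\|v_j\|_*^2\le d$, we may relabel so that $\|v_1\|_*^2\le d$. We will approximate $v_1$.

For $w\in\mathbb R^d$, put $\alpha_1:=0$ and $\alpha_j:=v_j^\top A^{-1}w$ for $j\ne1$. Then
$$w=\bar w+\rho A^{-1}w+\mu_1(v_1^\top A^{-1}w)v_1,\qquad\bar w:=\sum_j\mu_j\alpha_jv_j.\tag{3}$$
Because $\Sigma_\mu\preceq A$ and $\rho I\preceq A$, and by Cauchy–Schwarz,
$$\sum_j\mu_j\alpha_j^2\le\|w\|_*^2,\qquad\|\rho A^{-1}w\|\le\sqrt\rho\,\|w\|_*,\qquad|v_1^\top A^{-1}w|\le\sqrt d\,\|w\|_*.\tag{4}$$

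**Lemma 3** (Halving the residual). *Every $w\in\mathbb R^d$ can be written as $y+z+w'$, where $y$ is a combination of at most $8n$ of $v_2,\dots,v_M$, and*
$$\|z\|\le7\sqrt{\rho d/n}\,\|w\|_*,\qquad\|w'\|_*\le\tfrac12\|w\|_*.$$

*Proof.* By homogeneity assume $\|w\|_*=1$.

*Step 1: a random sum with mean along $\bar w$.* Put
$$B:=1+\sum_j\mu_j|\alpha_j|\in[1,2],\qquad\mu'_j:=\mu_j(1+|\alpha_j|)/B.$$
By (4), the density $\mu'/\mu$ has variance at most one under $\mu$. Jensen's inequality then gives $\mathrm{KL}(\mu'\|\mu)\le\log2$.

Let $(J_i,e_i,t_i)$ be independent copies of the following triple. The index $J$ has law $\mu'$. Given $J$, the sign $e\in\{\pm1\}$ has mean $\alpha_J/(1+|\alpha_J|)$. The scalar $t$ is the absolute value of an independent standard Gaussian. Then
$$\mathbb E[te\,v_J]=\theta\bar w,\qquad\theta:=\frac{\sqrt{2/\pi}}B,\qquad\theta^2\ge\frac1{2\pi}.$$
Independently take $Z\sim\mathcal N(0,I)$ and $K\sim\mathrm{Poisson}(n)$. Define
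$$Y_m:=\sum_{i\le m}t_ie_iv_{J_i}+\sqrt{n\rho}\,Z,\qquad Y:=Y_K,\qquad X:=\frac{A^{-1/2}(Y-n\theta\bar w)}{\sqrt n}.$$

*Step 2: an exact Stein identity.* Integration by parts on the half-line gives $\mathbb E[t\,h(t)]=\mathbb Eh'(t)+\sqrt{2/\pi}\,h(0)$. Apply this to each $t_i$, and apply Gaussian integration by parts to $Z$. For a compactly supported $C^1$ field $F$, this yields
$$\mathbb E\langle Y_m,F(Y_m)\rangle=\mathbb E\operatorname{tr}\Big[\Big(\sum_{i\le m}v_{J_i}v_{J_i}^\top+n\rho I\Big)\nabla F(Y_m)\Big]+m\theta\,\mathbb E\langle\bar w,F(Y_{m-1})\rangle,$$
with the last term absent when $m=0$. Since $m\Pr(K=m)=n\Pr(K=m-1)$, the last term averages to $n\theta\,\mathbb E\langle\bar w,F(Y)\rangle$.

Let $\nu$ be the conditional law of $J_1$ given $(K,Y)$ when $K\ge1$, and put $\nu:=\mu$ when $K=0$. By exchangeability,
$$\mathbb E\Big[\sum_{i\le K}v_{J_i}v_{J_i}^\top\,\Big|\,K,Y\Big]=K\Sigma_\nu.$$
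So $X$ satisfies the hypothesis of Lemma 2 with
$$\tau:=A^{-1/2}(s\Sigma_\nu+\rho I)A^{-1/2},\qquad s:=K/n.$$

*Step 3: the sum reveals little about one term.* Put $\bar s:=\max\{s,1\}$, and condition on $K=m\ge1$. The indices are independent and play symmetric roles, so their mutual informations with $Y_m$ satisfy $m\,\mathrm I(J_1;Y_m)\le\mathrm I(J_1,\dots,J_m;Y_m)$. The noiseless part of $Y_m$ has covariance of trace at most $m$. Data processing and the capacity bound for the Gaussian channel give
$$m\,\mathrm I(J_1;Y_m)\le\frac d2\log\Big(1+\frac{s}{\rho d}\Big)\le\frac{dL\,\bar s}2.$$
Moreover, $\mathbb E[\mathrm{KL}(\nu\|\mu)\mid K=m]=\mathrm I(J_1;Y_m)+\mathrm{KL}(\mu'\|\mu)$.

We have $\mathbb E\bar s\le2$. Since $\bar s^2\le1+s^2$,
$$\mathbb E\Big[\frac{\bar s^2}{K};\,K\ge1\Big]\le\mathbb E\frac2{K+1}+\frac{\mathbb EK}{n^2}\le\frac3n.$$
Using $dL/n\ge1$, we obtain
$$\mathbb E\big[\bar s\,\mathrm{KL}(\nu\|\mu)\big]\le2\log2+\frac{3dL}{2n}\le\frac{3dL}n.\tag{5}$$

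*Step 4: closeness to a Gaussian.* Let $\lambda_i$ be the ordered eigenvalues of $A^{-1/2}A_\nu A^{-1/2}$. In the semidefinite order, $\tau$ lies between $\min\{s,1\}$ and $\bar s$ times this matrix. Its ordered eigenvalues are therefore $s_i\lambda_i$, with each $s_i$ between $s$ and $1$. Also
$$(\sqrt{s_i\lambda_i}-1)^2\le2\bar s(\sqrt{\lambda_i}-1)^2+2(s-1)^2.$$
Combine Lemma 2, (2), (5) and $\operatorname{Var}s=1/n$:
$$\mathcal W_2^2(X,\Gamma)\le\frac{6\beta dL}n+\frac{2d}n\le\frac n{500}.$$

*Step 5: cancellation.* Couple one copy of the whole construction optimally to $\Gamma$, and a second, primed copy optimally to $-\Gamma$. Then $\mathbb E\|X+X'\|^2\le4n/500$. Put
$$\xi:=\frac{Y+Y'}{2n\theta}-\bar w=\frac{A^{1/2}(X+X')}{2\theta\sqrt n},\qquad\zeta:=\frac{\sqrt{n\rho}\,(Z+Z')}{2n\theta}.$$
These satisfy $\mathbb E\|\xi\|_*^2\le2\pi/500<1/64$ and $\mathbb E\|\zeta\|^2\le2\pi\rho d/n$. By Markov's inequality, each of the events
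$$\|\xi\|_*>\tfrac14,\qquad\|\zeta\|>6\sqrt{\rho d/n},\qquad K+K'>8n$$
has probability at most $1/4$. The index $1$ occurs in one of the two sums with probability at most $2n\mu'_1\le2n\mu_1\le1/8$. Fix an outcome that avoids all four events.

The vector $y:=\bar w+\xi-\zeta$ is then a combination of at most $8n$ of $v_2,\dots,v_M$. By (3), $w=y+z+w'$ with
$$z:=\zeta+\rho A^{-1}w,\qquad w':=-\xi+\mu_1(v_1^\top A^{-1}w)v_1.$$
By (4) and $n\le d$, we have $\|z\|\le7\sqrt{\rho d/n}$ and $\|w'\|_*\le\frac14+\mu_1d<\frac12$. □

*Proof of Theorem 3.* Start from $w=v_1$, and apply Lemma 3 to successive residuals
$$r:=\big\lceil\log_2(8\sqrt{d/n}/\epsilon)\big\rceil$$
times. The terms $z$ have total Euclidean norm at most $7\sqrt{\rho d/n}\cdot2\sqrt d=\epsilon/2$. The last residual $w$ has $\|w\|_*\le\epsilon\sqrt n/8$.

Decompose this residual by (3). The last two terms each have Euclidean norm at most $\|w\|_*/\sqrt n$. For $n$ independent indices $J_i\sim\mu$, the average $n^{-1}\sum_i\alpha_{J_i}v_{J_i}$ has mean $\bar w$ and mean squared error at most $\|w\|_*^2/n$. It gives $v_1$ coefficient zero. Some outcome therefore approximates $w$ to within $3\epsilon/8$.

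The total error is below $\epsilon$. With $q:=d/(\epsilon^2n)\ge1$, we have $r+1\le5+\frac12\log_2q\le\log(784q)\le L$. So at most $8nr+n\le8nL$ vectors are used. □

### A.2 Prices

*Proof of Theorem 2.* We first show that, among any $M>\sqrt{Nd}$ unit vectors, one is within $\epsilon$ of the span of a number of others bounded as in (1). Note that $\log(M/d)>\kappa/2$.

*First entry.* Since $M>d$, one vector lies in the span of at most $d$ others.

*Second entry.* Put $q:=\lfloor2d\log(3d/\epsilon)/\kappa\rfloor+1$. If $q>d$, use the first entry. Otherwise $\binom Mq\ge(M/d)^q>(3d/\epsilon)^d$. The sums over $q$-subsets lie in the ball of radius $d$, which holds at most $(3d/\epsilon)^d$ points at pairwise distances above $\epsilon$. Hence two different subsets have sums within $\epsilon$. Any member of their symmetric difference is within $\epsilon$ of the span of at most $2q-1$ others.

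*Third entry.* Put $\lambda:=\log(\kappa/\epsilon)\ge\log2$. If $3000\lambda>\sqrt\kappa$, the first entry suffices. Otherwise let
$$n:=\lceil3000\,d\lambda/\sqrt\kappa\rceil\le d.$$
If $n^2<2000d$, then $\kappa>4500d\lambda^2$. So $M>(3/\epsilon)^d$, and two of the vectors are within $\epsilon$.

If $n^2\ge2000d$, use Theorem 3. Here $d/n\le\sqrt\kappa$, so $L\le12\lambda$ and $12000(dL/n)^2\le\kappa/4$. Also $\log16\le\kappa/4$, because $\sqrt\kappa\ge3000\lambda$. The hypothesis on $M$ holds, and the number of vectors used is $8nL=O(d\lambda^2/\sqrt\kappa)$.

Now suppose that more than $\sqrt{Nd}$ contrasts violate (1). Their vectors $u$ are nonzero, so we may normalize them and apply what was just proved. One of them is covered to tolerance $\epsilon$ by the stated number of other contrasts. Probing both endpoints of those contrasts doubles the count and avoids its own endpoints. This is a contradiction for a large enough absolute $C$. □

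*Proof of Corollary 1.* The upper bounds follow from Theorem 2, since $\sqrt{Nd}\le N/2$. In part 1, use $\log(d/\epsilon)\le(1+1/\alpha)\log(1/\epsilon)$. The lower bound in part 1 follows from Theorem 1(i), which also gives $\mathsf P\ge1$. The lower bound in part 3 is Theorem 1(ii). For part 2, if $N/d$ is bounded along a subsequence, then Theorem 1(ii) with $k=2$ gives $\mathsf P=\Omega(d)$ along it. □

*Proof of Proposition 1.* Activations are real-analytic in the weights, and a nonzero real-analytic function vanishes only on a null set. Let $z(x)$ be the normalized final-token input of the MLP just before the site.

*Distinct inputs.* We first separate any two prompts $x\ne x'$, following Nikolaou et al. (2026). Give each LayerNorm unit gain and zero bias. It is then injective on $\mathbf 1^\perp$. Choose orthonormal $\xi,\zeta\in\mathbf 1^\perp$, and begin with all writes zero. If the prompts differ in length or in last token, setting one position or token embedding to $\xi$ and the rest to zero separates them.

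Otherwise $x_t\ne x'_t$ at an earlier position $t$. Embed the token $x_t$ as $\xi$, the position $t$ as $\zeta$, and everything else as zero. Give one head of the first block a constant query, so that it scores positions by a large multiple of $\langle\zeta,\cdot\rangle$. Let it write $\langle\xi,\cdot\rangle\zeta$. As the multiple grows, its final-token write tends to a positive multiple of $\zeta$ on $x$ and to zero on $x'$. So $z(x)\ne z(x')$ for some weights. There are finitely many pairs, so by analyticity we can fix upstream weights for which all the $z(x)$ are distinct.

*Independent neurons.* Let $\sigma$ be the activation. The functions $h_x(w,\eta):=\sigma(\langle w,z(x)\rangle+\eta)$ are linearly independent. To see this, choose $w_0$ making the numbers $\langle w_0,z(x)\rangle$ distinct. Differentiating a relation $\sum_xc_xh_x(tw_0,\eta)=0$ at $t=0$ gives
$$\sigma^{(m)}(\eta)\sum_xc_x\langle w_0,z(x)\rangle^m=0\qquad\text{for all }m\ge0\text{ and all }\eta.$$
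No derivative of $\sigma$ vanishes identically, so the Vandermonde determinant forces $c=0$.

*The determinant.* Take distinct prompts $x,x',x_1,\dots,x_{d-1}$. The $d$ functions $h_{x'}-h_x,h_{x_1},\dots,h_{x_{d-1}}$ are independent. So there are $d$ points $(w,\eta)$ at which their evaluation matrix is invertible. Use these points as $d$ neurons, with output matrix $tI$, and give the other neurons zero output weights. Then
$$\det[\,\phi(x')-\phi(x),\ \phi(x_1),\dots,\phi(x_{d-1})\,]$$
is a polynomial in $t$ with nonzero coefficient of $t^d$. It is therefore nonzero for almost all weights. The same argument applies to $\det[\phi(x_1),\dots,\phi(x_d)]$.

Outside a finite union of null sets, no $d-1$ other prompts cover a contrast, and any $d$ do. □

## B THE LOWER-BOUND CONSTRUCTION

We prove Theorem 1 by constructing unit vectors $v_1,\dots,v_N$ with last coordinate $1/\sqrt3$, each at distance more than $\epsilon$ from the span of any $P$ others. This is trivial for $P=0$. So assume $P\ge1$, and put $q:=P+1$ and $\delta:=q/d\le2P/d$. Small constants $c,c_k$ ensure that $\delta\le1/4$.

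By Bertrand's postulate there is a prime $p\in(d/10,d/5]$. Put $D:=d-2p-1\ge d/2$. The vectors will be
$$v_j:=\frac{(\psi_j,\ g_j,\ 1)}{\sqrt3},\qquad\psi_j\in\mathbb R^{2p},\quad g_j\in\mathbb R^D,\quad\|\psi_j\|=\|g_j\|=1.$$

**The random block.** We claim that the $g_j$ can be chosen so that
$$\Big\|\sum_j\alpha_jg_j\Big\|\ge\frac{e^{-4\delta\kappa}}{500}\,\|\alpha\|\qquad\text{whenever }\alpha\text{ has at most }q\text{ nonzero entries}.\tag{6}$$

A $D\times q$ standard Gaussian matrix with $2\le q\le D$ satisfies
$$\Pr(\sigma_{\min}\le t)\le\Big(\frac{e\sqrt D\,t}{D-q+1}\Big)^{D-q+1}.$$
This estimate is due to Chen and Dongarra; see Halko et al. (2011, Prop. A.3). Draw $2N$ standard Gaussian vectors in $\mathbb R^D$, and take
$$t:=\frac{\sqrt D}{4e}\Big(\frac q{2eN}\Big)^{2q/D}.$$
Since $q\le D/2$, a given set of $q$ columns has $\sigma_{\min}\le t$ with probability at most $2^{-D/2}(q/2eN)^q$. There are at most $(2eN/q)^q$ such sets, so the total failure probability is below $1/4$.

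Each column has norm above $2\sqrt D$ with probability at most $1/4$. With probability at least $1/2$, at least $N$ columns therefore have norm at most $2\sqrt D$. Fix an outcome with both properties, and normalize $N$ such columns. Any $q$ of them have least singular value at least
$$\frac t{2\sqrt D}\ge\frac1{8e}\Big(\frac\delta{2e}\Big)^{4\delta}e^{-4\delta\kappa}\ge\frac{e^{-4\delta\kappa}}{64e^2}.$$
This proves (6).

**Case (i).** Let the $\psi_j$ be arbitrary unit vectors. Apply (6) with one coefficient equal to one. It shows that $v_j$ is at distance at least $e^{-4\delta\kappa}/1000$ from the span of any $P$ others. For $c\le1/16$ we have $4\delta\kappa\le\frac12\log(1/\epsilon)$. The distance is thus at least $\sqrt\epsilon/1000$, which exceeds $\epsilon$ because $\epsilon\le2^{-20}$.

**Case (ii).** If $1/\epsilon\ge(2\kappa)^{20}$, then $\epsilon\le2^{-20}$ and $\log(\kappa/\epsilon)\le2\log(1/\epsilon)$. Case (i) then applies, provided $c_k\le c/2$. Otherwise
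$$\delta\le c'\,\frac{\log2\kappa}{\kappa},\qquad c':=42c_k.$$

Since $P\ge1$ forces $d\ge1/c_k$, a small $c_k$ ensures that $p>2k$. Also $p^{2k}\ge d^k\ge N$. Choose distinct polynomials $h_1,\dots,h_N$ over $\mathbb F_p$, of degree at most $2k$ and with zero constant term. Identifying $\mathbb C^p$ with $\mathbb R^{2p}$, put
$$\psi_j:=p^{-1/2}\big(e^{2\pi\mathrm i\,h_j(z)/p}\big)_{z\in\mathbb F_p}.$$
Weil's bound states that $|\sum_ze^{2\pi\mathrm i\,h(z)/p}|\le(\deg h-1)\sqrt p$ when $1\le\deg h<p$ (Lidl & Niederreiter, 1997, Thm. 5.38). Hence $|\langle\psi_i,\psi_j\rangle|\le7k/\sqrt d$ for $i\ne j$.

Fix $j$, let $S$ be the span of at most $P$ other vectors, and put $w:=(\psi_j,0,0)$. For $y=\sum_i\alpha_iv_i\in S$, the correlation bound and (6) give
$$|\langle w,y\rangle|\le\frac{7k\sqrt\delta}{\sqrt3}\|\alpha\|,\qquad\|y\|\ge\frac{e^{-4\delta\kappa}}{500\sqrt3}\|\alpha\|.$$
For $c'\le1/16$, the projection of $w$ onto $S$ therefore has norm at most
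$$3500k\sqrt\delta\,e^{4\delta\kappa}\le3500k\sqrt{c'}\,\Big(\frac{2\log2\kappa}{\sqrt{2\kappa}}\Big)^{1/2}\le7000k\sqrt{c'}.$$
Choose $c_k$ so that this is at most $1/20$. Since $\|w\|=1$ and $\langle w,v_j\rangle=1/\sqrt3$,
$$\operatorname{dist}(v_j,S)\ge\frac1{\sqrt3}-\frac1{20}>\frac12\ge\epsilon.$$

**The network.** Use $2N$ one-token prompts, with embeddings $\phi(x_j)=-v_j$ and $\phi(x'_j)=v_j$. On a one-token prompt an attention head applies its value–output map. Fix a unit vector $\gamma$, and take
$$a(x)=2\sqrt3\,\epsilon\,\phi(x)_d\,\gamma,\qquad b(x)=0,\qquad\Psi(h)=\langle\gamma,h\rangle.$$
Contrast $j$ has $u=2v_j$, $G=2\gamma$ and $\Delta(0)=4\epsilon$. Its relative margin is therefore $\epsilon$.

Any $P$ prompts other than its endpoints leave $\|u_\perp\|>2\epsilon$, so $P_\epsilon>P$. The rank-one witness of Anonymous (2027), $W:=-\gamma u_\perp^\top/\|u_\perp\|$, is invisible and has unit operator norm. The readout is linear, so
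$$\Delta(W)=4\epsilon-2\|u_\perp\|<0.$$
The ranking is reversed, which completes the proof of Theorem 1. □
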